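# Variance-Adaptive Regression over Convex Classes in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider regression in absolute error when the regression function lies in a class $\mathcal F$ and the noise has an arbitrary, unknown conditional variance with mean $\sigma^2$. Known estimators that adapt to $\sigma$ over general classes enumerate a cover of $\mathcal F$ or solve a nonconvex min-max problem. Van der Hoeven [2026] asked for an efficient algorithm when $\mathcal F$ is convex. We give one for every convex class whose entropy at scale $u$ is at most $Au^{-p}$, with $0\le p\le 2$. It runs in polynomial time, accesses $\mathcal F$ only through linear optimization, and up to logarithmic factors has error

$$\Big(\frac{A\sigma^2}{n}\Big)^{\frac1{2+p}}+\Big(\frac An\Big)^{\frac1{1+p}}.$$

It needs no knowledge of $A$, $p$ or $\sigma$, no condition on the feature distribution, and no model of the noise beyond bounded labels. The estimator learns how to weight the observations, although the variance function itself cannot be learned. For $p\le1$ the weights come from a log-concave posterior. For $p\ge1$ they come from fitting randomly signed residuals.

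## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\in\mathcal X\times[-1,1]$. Suppose that $f^\star(x)=\mathbb E[Y|X=x]$ belongs to a class $\mathcal F$ of functions from $\mathcal X$ to $[-1,1]$. We want an estimate $\widehat f$ with small error

$$\|\widehat f-f^\star\|_1=\mathbb E_X|\widehat f(X)-f^\star(X)|.$$

Write $\sigma^2=\mathbb E(Y-f^\star(X))^2$. For finite classes, Li and Jun [2025] and van der Hoeven [2026] obtain error $\sigma\sqrt{\log|\mathcal F|/n}+\log|\mathcal F|/n$, up to logarithmic terms. For a class with entropy $H=A\varepsilon^{-p}$ at scale $\varepsilon$, the corresponding benchmark is

$$\min_{\varepsilon}\Big\{\varepsilon+\sigma\sqrt{H/n}+H/n\Big\}\asymp\Big(\frac{A\sigma^2}{n}\Big)^{\frac1{2+p}}+\Big(\frac An\Big)^{\frac1{1+p}}.\tag{1}$$

The first term is the familiar nonparametric minimax rate for noise of constant variance $\sigma^2$ [Yang and Barron, 1999]. Reaching (1) by enumerating a cover takes time $e^H$, which is exponential in a power of $n$ when $p>0$.

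Least squares is efficient for convex classes, but it does not reach (1). Let $\mathcal F=\{a\phi:|a|\le1\}$ and $f^\star=0$. On a set of probability $\sigma^2$, let $\phi=1$ and let $Y$ be a random sign. Elsewhere let $\phi=\sigma$ and $Y=0$. Least squares then has error of order $n^{-1/2}$ throughout the range $1/n\ll\sigma^2\le1/2$, whereas (1) is about $\sigma/\sqrt n$.

We make two assumptions.

**(A1) Convexity and access.** The class $\mathcal F$ is convex, and $\mathcal F_x=\{(f(x_1),\dots,f(x_n)):f\in\mathcal F\}$ is closed for all $x\in\mathcal X^n$. Given points $x_i$ and numbers $c_i$, an oracle returns an $f\in\mathcal F$ that maximizes $\sum_ic_if(x_i)$. Oracle calls, evaluations of returned functions and real arithmetic have unit cost.

**(A2) Entropy.** There are $A\ge1$ and $p\in[0,2]$ such that, for all $x\in\mathcal X^n$ and $u\in[n^{-2},1]$, the set $\mathcal F_x$ is covered by $\exp(Au^{-p})$ sup-norm balls of radius $u$.

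**Contributions.**

- **An efficient estimator for convex classes.** Theorem 2 attains (1), up to logarithms, in polynomial time under (A1) and (A2).
- **Log-concave priors.** Theorem 1 is a prior-dependent second-order bound for a single online learner with convex losses. With a suitable prior it covers $p\le1$.
- **Learned weights that generalize.** For $1\le p\le2$, Theorem 4 shows that one weighted least squares fit suffices, with weights learned from other data. The main step is to transfer a bound on Rademacher complexity from the data used to fit the weights to fresh data.

**Related Work.** Foster and Krishnamurthy [2021] obtain first-order bounds from the log loss. Variance-dependent bounds for general classes are due to Baraud and Maillard [2025], Li and Jun [2025], van der Hoeven [2026] and, under misspecification, Li, Han and Jun [2026]. These methods test a candidate against signs or clipped versions of differences of functions, which is a nonconvex problem even for convex $\mathcal F$. We use the sign test only to choose among a few candidates. Baraud and Maillard also give an example like the one above.

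Kuchibhotla and Patra [2022] analyze least squares under heteroskedastic noise. Compton and Schramm [2026] give efficient estimators for linear regression with sub-Gaussian features and symmetric noise. We know of no earlier polynomial-time estimator that attains (1) over general convex classes.

Several ingredients have precedents. Zhao et al. [2023] weight observations by inverse uncertainty in linear bandits. Related weights appear in $\ell_1$ row sampling [Cohen and Peng, 2015], and Jambulapati et al. [2023] derive such weights from log-concave measures. Our prior is essentially the noise of the recursive $K$-norm mechanism of Hardt and Talwar [2010], and its analysis follows theirs. Fitting randomly signed residuals is the wild bootstrap [Wu, 1986; Wainwright, 2025]. Lemma 6 uses Maurey's sampling argument.

**Notation.** $C,C_0,C_1,\dots$ are absolute constants, and $C$ may change between occurrences. We write $a\lesssim b$ for $a\le(\log n)^Cb$. Vector norms are $|\cdot|_1$ and $|\cdot|_2$. We set $\mathcal D=\mathcal F-\mathcal F$ and assume the usual measurability of suprema.

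## 2 Algorithms

Both algorithms give an observation the weight $1/s$, where $s$ measures how far noise can move the fit at that point.

### 2.1 Weights from a posterior

Fix $x_1,\dots,x_n$ and identify a function with its vector of values $\theta\in\mathbb R^n$.

> **Algorithm 1**
>
> **Input** A log-concave distribution $\pi$ on $\mathbb R^n$ and $\eta>0$. Set $\mu_1=\pi$.
>
> **for** $t=1,\dots,n$ **do**
> 1. Let $m_t$ and $d_t$ be the mean and standard deviation of $\theta_t$ under $\mu_t$. Compute $s_t\in[d_t+\frac1n,\,2(d_t+\frac1n)]$ and $\widetilde m_t$ with $|\widetilde m_t-m_t|\le s_t/64$.
> 2. Predict $\widehat y_t$, the projection of $\widetilde m_t$ onto $[-1,1]$, and observe $Y_t$.
> 3. Set $\mu_{t+1}\propto e^{-\eta\ell_t}\mu_t$, where $\ell_t(\theta)=|\theta_t-\widehat y_t|-32(Y_t-\widehat y_t)(\theta_t-m_t)/s_t$.

The update does not require the exact $m_t$, which only shifts $\ell_t$ by a constant. Each $\ell_t$ is convex, so each $\mu_t$ is log-concave. The ratio $(\theta_t-m_t)/s_t$ therefore has exponential tails, and it can replace the sign that van der Hoeven [2026] learns with a second algorithm.

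**Theorem 1.** *There is an absolute $\eta_0>0$ with the following property. Let $Y_1,\dots,Y_n\in[-1,1]$ be independent with mean vector $\theta^\star$, and let $\eta\le\eta_0$. For every distribution $\rho$ with mean $\theta^\star$, Algorithm 1 satisfies*

$$\mathbb E\sum_{t=1}^n|\widehat y_t-\theta^\star_t|\le C\Big(1+\mathbb E_\rho|\theta-\theta^\star|_1+\frac{\mathrm{KL}(\rho\|\pi)}\eta+\eta\sum_{t=1}^n\operatorname{Var}(Y_t)\Big).$$

*Proof.* The normalizing constants telescope, so the variational formula for relative entropy gives

$$\sum_t\Big(-\frac1\eta\log\mathbb E_{\mu_t}e^{-\eta\ell_t}-\mathbb E_\rho\ell_t\Big)\le\frac{\mathrm{KL}(\rho\|\pi)}\eta.\tag{2}$$

Take $\eta_0\le1/256$. By Lemma 8, $|\theta_t-\widehat y_t|\ge d_t/4$ with $\mu_t$-probability at least $1/2$. Since $e^{-y}\le1-y/2$ on $[0,1]$,

$$\mathbb E_{\mu_t}e^{-2\eta|\theta_t-\widehat y_t|}\le e^{-\eta\min(d_t,64)/8}.$$

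Cauchy–Schwarz and the moment generating function bound of Lemma 8 now give

$$-\frac1\eta\log\mathbb E_{\mu_t}e^{-\eta\ell_t}\ge\frac{\min(d_t,64)}{16}-C\eta(Y_t-\widehat y_t)^2.$$

Let $\Delta_t=\theta_t^\star-\widehat y_t\in[-2,2]$. The projection ensures that $\Delta_t(\theta_t^\star-\widetilde m_t)\ge\Delta_t^2$. Because $\rho$ has mean $\theta^\star$, averaging over $Y_t$ yields

$$\mathbb E_{Y_t}[-\mathbb E_\rho\ell_t]\ge\frac{32\Delta_t^2}{s_t}-\frac32|\Delta_t|-\mathbb E_\rho|\theta_t-\theta_t^\star|.$$

Next,

$$\frac{32\Delta_t^2}{s_t}+\frac{\min(d_t,64)}{16}\ge2|\Delta_t|-\frac1n.$$

This is immediate if $d_t\ge64$. Otherwise it follows from $d_t\ge s_t/2-1/n$ and the AM-GM inequality.

Finally, $\mathbb E_{Y_t}(Y_t-\widehat y_t)^2\le\operatorname{Var}(Y_t)+2|\Delta_t|$. For small $\eta_0$, the $t$-th term of (2) thus has conditional expectation at least

$$\tfrac14|\Delta_t|-\tfrac1n-\mathbb E_\rho|\theta_t-\theta_t^\star|-C\eta\operatorname{Var}(Y_t).$$

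Summing over $t$ proves the claim. □

To obtain a batch estimator, use $n-1$ observations and draw $t$ uniformly from $\{1,\dots,n\}$. Given a new point $x$, insert it at position $t$, build the prior from the resulting $n$ features, and set $\widehat f(x)=\widehat y_t$. Only the labels before position $t$ are needed.

### 2.2 Weights from random signs

For $p>1$ we learn a weight function directly. Each step finds a direction in which noise could move the fit, and lowers the weights where that direction is large.

> **Algorithm 2**
>
> **Input** $\varepsilon=2^{-R}\ge1/n$, with $R\ge0$ an integer.
>
> Form disjoint batches $S_0,\dots,S_{R+1}$ of size $m=\lfloor n/(R+2)\rfloor$. Let $P_j$ denote the average over $S_j$.
>
> Fit $g\in\mathcal F$ by least squares on $S_0$. Set $r_i=Y_i-g(X_i)$, $\ \mathcal V=\{v\in\mathcal D:P_0|v|\le\varepsilon\}$ and $s_0\equiv\varepsilon$.
>
> **for** $j=1,\dots,R$ **do**
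> 1. Set $T_j=2^{R+1-j}$ and $w_0=s_{j-1}$.
> 2. For $t=1,\dots,T_j$: draw fresh uniform signs $\omega_i$, let $v_t\in\mathcal V$ maximize $\sum_{i\in S_j}\omega_ir_iv(X_i)/w_{t-1}(X_i)$, and set $w_t=w_{t-1}+\varepsilon|v_t|$.
> 3. Draw $s_j$ uniformly from $w_0,\dots,w_{T_j-1}$.
>
> **Output** $\widehat f\in\mathcal F$ minimizing $\sum_{i\in S_{R+1}}(Y_i-f(X_i))^2/s_R(X_i)$.

All three optimization problems are convex. Each sum only has to be optimized to additive accuracy $1$.

## 3 Second-Order Bounds in Polynomial Time

Our main estimator runs both algorithms over grids of parameters and selects among the results on held-out data.

**Theorem 2.** *There is a randomized algorithm that takes only the data, the oracle and $\delta\in(0,1)$ as input, runs in time $\operatorname{poly}(n)$, and returns a predictor $\widehat f$ that can be evaluated in time $\operatorname{poly}(n)$. Under (A1) and (A2), with probability at least $1-\delta$,*

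$$\|\widehat f-f^\star\|_1\le\Big(\frac{\sigma^2\Gamma}n\Big)^{\frac1{2+p}}+\Big(\frac\Gamma n\Big)^{\frac1{1+p}},\qquad\text{where }\ \Gamma=CA\log^C(en)\log(2/\delta).$$

Appendix C derives this from the next two results, in which $n$ exceeds an absolute constant.

**Theorem 3.** *Assume (A1) and (A2) with $p\le1$. Let $\varepsilon\in[1/n,1]$, let $h\ge A\varepsilon^{-p}$ be an integer, and let $\eta\le\eta_0$. With the prior of Appendix A, whose only parameter is $h$, the batch version of Algorithm 1 satisfies*

$$\mathbb E\|\widehat f-f^\star\|_1\le C\Big(\varepsilon\sqrt{\log n}+\eta\sigma^2+\frac{h\log n}{\eta n}\Big).$$

**Theorem 4.** *Assume (A1) and (A2) with $1\le p\le2$, and put $H=A\varepsilon^{-p}$. If*

$$\varepsilon\ge(\log n)^{C_0}\big(\sigma\sqrt{H/n}+H/n\big),\tag{3}$$

*then Algorithm 2 satisfies $\|\widehat f-f^\star\|_1\le C\varepsilon$ with probability at least $1/2$.*

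*Proof sketch for Theorem 4.* The function $s_R$ has mean $O(\varepsilon)$, so it suffices to bound the weighted Rademacher complexity of $\mathcal V$ on the last batch. Chaining shows that round 1 makes this complexity small on $S_1$. However, the weights may overfit $S_1$, and one uncovered noisy point in a fresh batch can contribute $1/\varepsilon$.

The later rounds remove this overfitting. Up to logarithms, the update of round $j-1$ can be described in $T_{j-1}\varepsilon H$ bits. In round $j$, each observation contributes at most about $1/(\varepsilon T_j)$ to the average complexity. Talagrand's inequality bounds the loss from changing batches by the product of these two quantities, which is about $H$. Halving $T_j$ in each round ends with weights that are independent of the batch. Appendix B contains the full proof. □

### 3.1 Example applications

The following rates hold for every feature distribution and omit logarithmic factors.

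**Constrained linear models.** A bounded convex subset of a $d$-dimensional function space satisfies (A2) with $p=0$ and $A=O(d\log n)$. The rate is $\sigma\sqrt{d/n}+d/n$.

**Shape constraints.** Bounded monotone functions on the line have $p=1$ and $A=O(\log n)$. Bounded Lipschitz convex functions on $[0,1]^d$ have $p=d/2$ [Bronshtein, 1976], so for $d\le4$ the rate is $(\sigma^2/n)^{2/(4+d)}+n^{-2/(2+d)}$. In both cases the oracle is a linear program.

**Kernel classes.** A Sobolev ball of order $\alpha>d/2$ on $[0,1]^d$ has $p=d/\alpha$ [Birman and Solomjak, 1967], and the oracle has a closed form in terms of the kernel. The rate is $(\sigma^2/n)^{\alpha/(2\alpha+d)}+n^{-\alpha/(\alpha+d)}$.

## 4 Conclusion

For convex classes with entropy exponent at most two, linear optimization is enough to attain the second-order benchmark (1). Our logarithmic factors are large, and $\log(1/\delta)$ multiplies the complexity, whereas it is additive in the bounds for finite classes. We do not claim that the second term of (1), which dominates only when $\sigma^2\le(A/n)^{1/(1+p)}$, is optimal. The case $p>2$ is not covered.

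## A Proof of Theorem 3

**The prior.** Given the features $x$, fix $f_0\in\mathcal F_x$. Let $K=\mathcal F_x-\mathcal F_x+n^{-2}B_2$, where $B_2$ is the Euclidean unit ball. Write $\Pi_E$ for the orthogonal projection onto $E$. Start from $E_0=\mathbb R^n$, and repeat the following while $k=\dim E_j>h$.

1. Let $K_j=\Pi_{E_j}K$. Let $Z_j$ have density proportional to $\exp(-h\|z\|_{K_j})$ on $E_j$, where $\|\cdot\|_{K_j}$ is the norm with unit ball $K_j$.
2. Compute a matrix $\Sigma_j$ with $\frac12\operatorname{Cov}(Z_j)\preceq\Sigma_j\preceq2\operatorname{Cov}(Z_j)$.
3. Let $E_{j+1}$ be the span of the top $l=\lceil k/2\rceil$ eigenvectors of $\Sigma_j$. Let $G_j$ be its orthogonal complement in $E_j$.

This stops at an index $J\le C\log n$. With $G_J=E_J$, the spaces $G_0,\dots,G_J$ decompose $\mathbb R^n$ orthogonally. The prior $\pi$ is the law of $f_0+\sum_{j\le J}\Pi_{G_j}z_j$, where $z\in E_0\times\dots\times E_J$ has density proportional to

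$$\exp\Big(-h\sum_{j<J}\|z_j\|_{K_j}-|z|_2^2/n^4\Big).\tag{4}$$

As an affine image of a log-concave law, $\pi$ is log-concave.

**The size of each component.** We claim that for $j<J$,

$$\mathbb E|\Pi_{G_j}Z_j|_2^2\le Cn\varepsilon^2.\tag{5}$$

Let $\lambda$ be the $l$-th largest eigenvalue of $\Sigma_j$. The left side of (5) is at most $k\lambda$. The vector $U=\Pi_{E_{j+1}}Z_j$ is log-concave with covariance at least $(\lambda/2)I$. By Lemma 9, its density is at most $(C/\sqrt\lambda)^l$.

Apply (A2) at $u=\varepsilon h/k\in[n^{-2},1]$. Since $p\le1$, we have $Au^{-p}\le k$. Hence $K$ is covered by $e^{2k}$ Euclidean balls of radius $3u\sqrt n$. The variable $h\|Z_j\|_{K_j}$ has a Gamma distribution with mean $k$, so $Z_j\in(2k/h)K_j$ with probability at least $1/2$. On that event, $U$ lies in a fixed union of $e^{2k}\le e^{4l}$ balls of radius $6\varepsilon\sqrt n$.

An $l$-dimensional ball of radius $r$ has volume at most $(Cr/\sqrt l)^l$. Therefore

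$$\tfrac12\le\big(C\varepsilon\sqrt{n/(l\lambda)}\big)^l,$$

which gives $k\lambda\le Cn\varepsilon^2$ and proves (5).

**The comparator.** Let $\theta^\star=(f^\star(x_t))_t$ and $v=\theta^\star-f_0\in K$. Let $Z_J\sim N(0,n^{-2}I)$ on $E_J$, and take $Z_0,\dots,Z_J$ independent. Put $z_j=Z_j+\Pi_{E_j}v$, and let $\rho$ be the law of

$$f_0+\sum_j\Pi_{G_j}z_j=\theta^\star+\sum_j\Pi_{G_j}Z_j.$$

By symmetry, $\rho$ has mean $\theta^\star$. By (5) and Cauchy–Schwarz, $\mathbb E_\rho|\theta-\theta^\star|_1\le Cn\varepsilon\sqrt{\log n}$.

We bound the relative entropy of this $z$ with respect to (4). For $j<J$ the shift $\Pi_{E_j}v$ lies in $K_j$, so it changes the log-density of $Z_j$ by at most $h$. The Gaussian factor in (4) for these components adds at most $\mathbb E|z|_2^2/n^4\le C$, because $K\subseteq3\sqrt nB_2$. The last component compares two Gaussians in dimension at most $h$, and contributes at most $Ch\log n$. By data processing, $\mathrm{KL}(\rho\|\pi)\le Ch\log n$.

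Inserting an independent test point at any position gives an i.i.d. sequence. Hence $\mathbb E\|\widehat f-f^\star\|_1=\frac1n\mathbb E\sum_t|\widehat y_t-\theta_t^\star|$. Apply Theorem 1 conditionally on the features and the prior, and take expectations. □

## B Proof of Theorem 4

Write $P$ for expectation over $X$. By (A2), on any $n$ points and for $u\in[2n^{-2},1]$,

$$\mathcal D\text{ has a sup-norm cover of radius }u\text{ and size at most }\exp(8Au^{-p}).\tag{6}$$

For a set $I$ of observations and a function $s\ge\varepsilon$, define

$$\mathcal R_I(s)=\mathbb E_\omega\sup_{v\in\mathcal V}\sum_{i\in I}\omega_ir_iv(X_i)/s(X_i).$$

This quantity is convex and even in each coefficient $r_i/s(X_i)$, hence nondecreasing in its absolute value. So it is nondecreasing in $I$ and nonincreasing in $s$. It is also at most $4n^2$.

For the analysis, add a round $R+1$ with $T_{R+1}=1$. Using the iterates of round $j$, set

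$$z_j=\frac1{T_j}\sum_{t=1}^{T_j}\mathcal R_{S_j}(w_{t-1}).$$

Then $\mathbb Ez_j=\mathbb E\mathcal R_{S_j}(s_j)$ and $z_{R+1}=\mathcal R_{S_{R+1}}(s_R)$.

All iterates take values in $[\varepsilon,5]$. The ratio $y_t(x)=\varepsilon|v_t(x)|/w_{t-1}(x)$ lies in $[0,2]$, where $y\le2\log(1+y)$. Since $1+y_t=w_t/w_{t-1}$, in every round and at every $x$,

$$\sum_ty_t(x)\le2\log(5n).\tag{7}$$

Condition (3) implies $m\varepsilon\ge H+\log n$. Apply Lemma 11 to $\{|v|^q:v\in\mathcal D\}$ with $\nu=C\varepsilon$. With probability at least $1-2/n$, for all $v\in\mathcal D$, $q\in\{1,2\}$ and $j\in\{0,R+1\}$,

$$P_j|v|^q\le3P|v|^q+C\varepsilon,\qquad P|v|^q\le3P_j|v|^q+C\varepsilon.\tag{8}$$

The pilot fit satisfies $P_0(g-f^\star)^2\le4P_0(Y-f^\star)^2+2/m$. Together with (8), this gives

$$\mathbb Er_i^2\le C(\sigma^2+\varepsilon)\qquad\text{for }i\notin S_0.\tag{9}$$

### B.1 The first round

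**Lemma 5.** *$\mathbb Ez_1\lesssim1+\sqrt{Hm(\sigma^2+\varepsilon)}$.*

*Proof.* Fix the data and $s\ge\varepsilon$. Let $v\in\mathcal D$ depend arbitrarily on the signs, and abbreviate $v_i=v(X_i)$ and $s_i=s(X_i)$. We first show that

$$\mathbb E_\omega\sum_{i\in S_1}\omega_ir_i\frac{v_i}{s_i}\lesssim\Big(H\,\mathbb E_\omega\sum_{i\in S_1}r_i^2\Big(1+\frac{|v_i|}{s_i}\Big)\Big)^{1/2}.\tag{10}$$

Let $u$ range over the powers of two from $1$ down to the largest one that is at most $\varepsilon/\sqrt n$. Take the point of the cover (6) nearest to $v$, and soft-threshold its coordinates at level $u$. Each coordinate of the resulting vector $v^{(u)}$ lies between $0$ and $v_i$, and within $2u$ of $v_i$. Put $v^{(2)}=0$.

The increment $D^{(u)}=v^{(u)}-v^{(2u)}$ takes at most $\exp(16Au^{-p})$ values, and $|D_i^{(u)}|\le\min(4u,|v_i|)$. For any $e^L$ unit vectors $c$ with $L\ge1$, we have $\mathbb E\max_c\langle\omega,c\rangle^2\le CL$. Cauchy–Schwarz therefore gives

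$$\mathbb E_\omega\sum_i\omega_ir_i\frac{D_i^{(u)}}{s_i}\le\Big(CAu^{-p}\,\mathbb E_\omega\sum_ir_i^2\frac{(D_i^{(u)})^2}{s_i^2}\Big)^{1/2}.$$

Since $(D_i^{(u)})^2\le(4u)^p|v_i|^{2-p}$ and $0\le2-p\le1$,

$$Au^{-p}\frac{(D_i^{(u)})^2}{s_i^2}\le16As_i^{-p}\Big(\frac{|v_i|}{s_i}\Big)^{2-p}\le16H\Big(1+\frac{|v_i|}{s_i}\Big).$$

There are $O(\log n)$ scales, and the remainder below the finest contributes at most $2(\sum_ir_i^2)^{1/2}$. This proves (10).

Apply (10) to each pair $(v_t,w_{t-1})$ of round 1, and average using Jensen's inequality. Since $T_1=1/\varepsilon$, the average of $|v_t|/w_{t-1}$ equals $\sum_ty_t$. The lemma follows from (7) and (9). □

### B.2 Passing to a fresh batch

Set $\gamma=1/\log n$.

**Lemma 6.** *Fix at most $n$ points, a function $s\ge\varepsilon$ and an integer $1\le T\le1/\varepsilon$. There is a set $\mathcal W$ of functions that are at least $\varepsilon$, with $\log|\mathcal W|\lesssim T\varepsilon H$, such that the following holds. For every $w=s+\varepsilon\sum_{t\le T}|v_t|$ with $v_t\in\mathcal D$, some $\widetilde w\in\mathcal W$ satisfies $e^{-\gamma}\le\widetilde w/w\le e^\gamma$ at these points.*

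*Proof.* Let $G=\sum_t|v_t|$ and $\beta=\gamma/12$. Let $u$ range over the powers of two from $1$ down to $u_0\in(\beta\varepsilon/2,\beta\varepsilon]$, and let $M$ be the number of these scales. The functions $\phi_u(y)=\min\{(|y|-u)_+,u\}$ sum to $(|y|-u_0)_+$ for $|y|\le2$.

Let $\mathcal N_u$ be the cover (6) of radius $\beta u$, and let $v_t^u\in\mathcal N_u$ approximate $v_t$. Then

$$|\phi_u(v_t^u)-\phi_u(v_t)|\le\beta u\,\mathbf 1\{|v_t|\ge u/2\}.$$

Hence $G'=\sum_{t,u}\phi_u(v_t^u)$ satisfies $|G'-G|\le Tu_0+4\beta G\le4\beta(1+G)$.

Let $L=3\beta^{-2}\log(8n)$. Keep each pair $(t,u)$ independently with probability $q_u=\min(1,Lu)$, and set $\widetilde G=\sum_{\text{kept}}\phi_u(v_t^u)/q_u$. Every nondeterministic summand lies in $[0,1/L]$. By Bernstein's inequality, $|\widetilde G-G'|\le\beta(1+G')$ at all the points with probability at least $3/4$.

Assign a kept pair at scale $u$ the cost $\log(2M|\mathcal N_u|)\lesssim Au^{-p}$. Since $p\ge1$, the expected total cost $\Lambda$ satisfies

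$$\Lambda\lesssim TA\sum_uu^{1-p}\lesssim TA\varepsilon^{1-p}=T\varepsilon H.$$

By Markov's inequality, some outcome has cost at most $2\Lambda$ and satisfies $|\widetilde G-G|\le6\beta(1+G)$. For this outcome, $\widetilde w=s+\varepsilon\widetilde G$ obeys $|\widetilde w-w|\le\gamma w/2$.

The function $\widetilde G$ is determined by a list of items $(u,v)$ with $v\in\mathcal N_u$. The sum of $e^{-\text{cost}}$ over all items is $1/2$, so over all finite lists it is $2$. Thus at most $2e^{2\Lambda}$ lists have cost at most $2\Lambda$. Let $\mathcal W$ consist of the corresponding functions. Since $\varepsilon H\ge1$, it has the stated size. □

**Lemma 7.** *For $2\le j\le R+1$, we have $\mathbb Ez_j\le e^{4\gamma}\,\mathbb Ez_{j-1}+(\log n)^CH$.*

*Proof.* **Step 1: the contribution of each observation.** Let $\mathbb E_t$ average over step $t$ of round $j$, given the data and all earlier steps. For $i\in S_j$ define

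$$a_i=\Big(\frac1{T_j}\sum_t\frac{\mathbb E_t[\omega_ir_iv_t(X_i)]}{w_{t-1}(X_i)}\Big)_+.$$

Near-optimality of $v_t$ gives $|a|_1\ge z_j-1$. Moreover, for every $I\subseteq S_j$,

$$\sum_{i\in I}a_i\le\mathcal R_I(s_{j-1}).\tag{11}$$

To see this, discard the indices with $a_i=0$ and bound the contribution of step $t$ by $\mathcal R_I(w_{t-1})$. Then use $w_{t-1}\ge s_{j-1}$.

Since $e^{-y/2}\le1-y/4$ on $[0,2]$, at each $X_i$ the variable $\exp\big(\sum_t(\mathbb E_ty_t/4-y_t/2)\big)$ has mean at most one. By (7) and a union bound, with probability at least $1-n^{-3}$ we have $\sum_t\mathbb E_ty_t(X_i)\le C\log n$ for all $i\in S_j$. On this event,

$$\max_ia_i\le\frac{C\log n}{\varepsilon T_j}.\tag{12}$$

**Step 2: exchanging the batches.** Pair the observations of $S_{j-1}$ with those of $S_j$. Condition on the unordered pairs and on everything before round $j-1$. A uniform $b\in\{0,1\}^m$ then selects one member of each pair to form $S(b)=S_{j-1}$. Its complement $\bar b$ gives $S(\bar b)=S_j$.

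Apply Lemma 6 to these $2m$ points with $s=s_{j-2}$ and $T=T_{j-1}$. The resulting set $\mathcal W$ does not depend on $b$. It approximates every possible $s_{j-1}$, because shorter sums can be padded with $0\in\mathcal D$. For $\widetilde w\in\mathcal W$ and integers $0\le q\le4n^2$, let

$$\mathcal B_{\widetilde w,q}=\{b':\mathcal R_{S(b')}(\widetilde w)\le q\}.$$

The probability of an intersection of two events is at most the geometric mean of their probabilities. So for each fixed set $\mathcal B$, Lemma 10 gives

$$\Pr\big(b\in\mathcal B,\ d(\bar b,\mathcal B)\ge\lambda\big)\le e^{-\lambda^2/8}.$$

Choose $\lambda^2=8\log(5n^5|\mathcal W|)\lesssim T_{j-1}\varepsilon H$. With probability at least $1-n^{-3}$, every $\mathcal B_{\widetilde w,q}$ that contains $b$ is within convex distance $\lambda$ of $\bar b$.

**Step 3: combining the two events.** Choose $\widetilde w\in\mathcal W$ within a factor $e^\gamma$ of $s_{j-1}$, and let $q=\lceil\mathcal R_{S_{j-1}}(\widetilde w)\rceil$. Then $b\in\mathcal B_{\widetilde w,q}$. By Step 2, there is a $b'\in\mathcal B_{\widetilde w,q}$ with

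$$\sum_{i:\,b_i'\ne\bar b_i}a_i\le\lambda|a|_2.$$

The other observations of $S_j$ all belong to $S(b')$. By (11) and monotonicity, their $a_i$ sum to at most

$$\mathcal R_{S(b')}(s_{j-1})\le e^\gamma q\le e^{2\gamma}\big(\mathcal R_{S_{j-1}}(s_{j-1})+1\big).$$

By the AM-GM inequality, (12) and $T_{j-1}=2T_j$,

$$\lambda|a|_2\le\gamma|a|_1+\frac{\lambda^2\max_ia_i}{4\gamma}\le\gamma|a|_1+(\log n)^CH.$$

Adding the two parts and rearranging gives

$$z_j\le1+|a|_1\le e^{4\gamma}\mathcal R_{S_{j-1}}(s_{j-1})+(\log n)^CH.$$

The exceptional events contribute at most $8/n$ to $\mathbb Ez_j$. Taking expectations proves the lemma. □

### B.3 The final fit

Since $\gamma R\le2$, Lemmas 5 and 7 give

$$\mathbb Ez_{R+1}\lesssim\sqrt{Hm(\sigma^2+\varepsilon)}+H.\tag{13}$$

Let $\xi_i=Y_i-f^\star(X_i)$ and

$$W=\sup_{v\in\mathcal V}\sum_{i\in S_{R+1}}\xi_iv(X_i)/s_R(X_i)\ge0.$$

The last batch is independent of $(g,\mathcal V,s_R)$. Conditionally on these and on the features, $\xi_i$ is the centered version of $r_i$. Symmetrization therefore gives $\mathbb EW\le2\mathbb Ez_{R+1}$.

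Suppose that (8) holds and that $P_0|\widehat f-f^\star|>C_1\varepsilon$ for a large constant $C_1$. Choose $\alpha\in(0,1)$ so that $v=\alpha(\widehat f-f^\star)$ has $P_0|v|=C_1\varepsilon$. Convexity of $\mathcal D$ gives $v/C_1\in\mathcal V$, and (8) gives $P_{R+1}|v|\ge\varepsilon$.

By (8), every member of $\mathcal V$ has $P_{R+1}$-mean absolute value at most $C\varepsilon$. As $\varepsilon\sum_jT_j\le2$, it follows that $P_{R+1}s_R\le C_2\varepsilon$. By convexity, the weighted squared loss of $f^\star+v$ exceeds that of $f^\star$ by at most $1$. Cauchy–Schwarz now yields

$$\frac{m\varepsilon}{C_2}\le\sum_{i\in S_{R+1}}\frac{v(X_i)^2}{s_R(X_i)}\le2C_1W+1.$$

By Markov's inequality, (13) and (3), this has probability at most $1/4$ when $C_0$ is large. So with probability at least $3/4-2/n$, both (8) and $P_0|\widehat f-f^\star|\le C_1\varepsilon$ hold. Together they imply $\|\widehat f-f^\star\|_1\le C\varepsilon$. □

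## C Proof of Theorem 2

**Candidates.** Reserve half of the data. Split the rest into $k=\lceil\log_2(2/\delta)\rceil$ blocks of size $n_0=\lfloor n/(2k)\rfloor$. If $n_0$ is below an absolute constant, output $0$, since the claimed bound then exceeds $2$. Otherwise, (A2) also holds with $n_0$ in place of $n$. On each block, run:

- Algorithm 1 for all powers of two $h\in[1,2n_0]$ and all $\eta=2^{-i}\eta_0\in[\eta_0/n_0,\eta_0]$;
- Algorithm 2 for all powers of two $\varepsilon\in[1/n_0,1]$.

Let $\varepsilon$ be the smallest power of two that satisfies (3) at sample size $n_0$. Solving (3) shows that any fixed multiple of $\varepsilon\sqrt{\log n}$ is at most the claimed bound, once the constant in $\Gamma$ is large. In particular, we may assume $\varepsilon\le1$.

If $p\ge1$, apply Theorem 4. If $p<1$, apply Theorem 3 and Markov's inequality, with $h\in[H,2H]$ and $\eta$ within a factor two of $\min\{\eta_0,\sqrt{h/(n_0\sigma^2)}\}$. In both cases, each block independently yields a candidate with error at most $C\varepsilon\sqrt{\log n}$ with probability at least $1/2$. Some block succeeds with probability at least $1-\delta/2$.

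**Selection.** Let $g_1,\dots,g_M$ be the candidates, with their random seeds fixed, and let $e_a=\|g_a-f^\star\|_1$. We use the test of Baraud and Maillard [2025]. Let $\tau(a,b)$ be the average of $(Y-g_a)\operatorname{sign}(g_b-g_a)$ over the reserved data, and select $\widehat a$ minimizing $\max_b\tau(a,b)$.

The triangle inequality gives $e_a-2e_b\le\mathbb E\tau(a,b)\le e_a$. Each summand has second moment at most $\sigma^2+2e_a$. Put $L=\log(4M^2/\delta)$ and $\zeta=C(\sigma\sqrt{L/n}+L/n)$. By Bernstein's inequality, with probability at least $1-\delta/2$,

$$|\tau(a,b)-\mathbb E\tau(a,b)|\le e_a/2+\zeta\qquad\text{for all }a,b.$$

If $c$ is the index of the best candidate, then

$$\tfrac12e_{\widehat a}-2e_c-\zeta\le\tau(\widehat a,c)\le\max_b\tau(c,b)\le\tfrac32e_c+\zeta.$$

Thus $e_{\widehat a}\le7e_c+4\zeta$. Since $M=O(k\log^2n)$ and $A\ge1$, the term $\zeta$ is absorbed into the claimed bound.

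**Running time.** Algorithm 2 solves $O(n)$ convex programs over $\mathcal F$ or $\mathcal D$, each with polynomially bounded coefficients. The constraint defining $\mathcal V$ can be replaced by a smoothed penalty of polynomial weight. The Frank–Wolfe method [Jaggi, 2013] then reaches any inverse polynomial accuracy with polynomially many oracle calls. It returns an explicit convex combination of oracle outputs. Scaling slightly toward $0$ removes any remaining violation of the constraint.

For Algorithm 1, the oracle gives the support function of $K$ and its subgradients, and $n^{-2}B_2\subseteq K\subseteq3\sqrt nB_2$. The ellipsoid method therefore evaluates each $\|\cdot\|_{K_j}$ to exponential accuracy in polynomial time [Grötschel et al., 1988].

In the variables of (4), which have dimension $O(n)$, every posterior has negative log-density $|z|_2^2/n^4$ plus a convex $\operatorname{poly}(n)$-Lipschitz function. These laws, and those of the $Z_j$, can be sampled in polynomial time to any inverse polynomial total variation error [Lovász and Vempala, 2007]. Polynomially many samples provide all of $\Sigma_j$, $s_t$ and $\widetilde m_t$ to the required constant relative accuracy, except with probability $n^{-2}$ per prediction. Predictions lie in $[-1,1]$, so failures add at most $2n^{-2}$ to the bound of Theorem 3. □

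## D Auxiliary Results

**Lemma 8** (Lovász and Vempala [2007]). *Linear images of log-concave laws are log-concave. A centered log-concave real variable $W$ with variance $d^2>0$ has density at most $1/d$ and satisfies $\Pr(|W|>td)\le e^{1-t}$. Consequently, $\log\mathbb Ee^{\lambda W}\le C\lambda^2d^2$ whenever $|\lambda|d\le1/2$.*

**Lemma 9** (the slicing theorem, Klartag and Lehec [2025]). *A log-concave probability density on $\mathbb R^l$ with covariance at least $\lambda I$ is bounded by $(C/\sqrt\lambda)^l$.*

**Lemma 10** (Talagrand [1995]). *For a nonempty $\mathcal B\subseteq\{0,1\}^m$, define the convex distance*

$$d(b,\mathcal B)=\sup_{a\ge0,\ |a|_2\le1}\ \min_{b'\in\mathcal B}\sum_{i:\,b_i\ne b_i'}a_i.$$

*If $b$ is uniform, then $\Pr(b\in\mathcal B)\Pr(d(b,\mathcal B)\ge\lambda)\le e^{-\lambda^2/4}$ for all $\lambda\ge0$.*

**Lemma 11** (Pollard's inequality, see Haussler [1992]). *Let $\mathcal G$ be a class of functions with values in $[0,4]$, and let $\nu>0$. Suppose that on any $2m$ points, $\mathcal G$ has a sup-norm cover of radius $\nu/16$ and size at most $N$. Let $\widehat P$ be the empirical measure of $m$ independent draws from $P$. With probability at least $1-4Ne^{-\nu m/C}$, every $g\in\mathcal G$ satisfies $\widehat Pg\le3Pg+\nu$ and $Pg\le3\widehat Pg+\nu$.*
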